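# The Exact Dimension-Free Worst-Case Rate of the LQP-Based Decomposition Method with Logarithmic Weight Greater Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method of Yuan and Li for separable monotone variational inequalities regularizes the alternating direction method by logarithmic-quadratic proximal (LQP) terms. Its $O(1/k)$ rates were established for a logarithmic weight $\mu\in(0,1)$. We determine what replaces them for every $\mu>1$. Let $p$ be the positive root of $(\mu-1)p^2=(\mu+1)(4p+3)$, and let $\alpha=\big(\frac{2p+1}{2p+2}\big)^2$. In the worst case over problems of all dimensions, the squared step length and the ergodic gap after $k$ iterations have exact order $k^{-\alpha}$. The squared distance to a given solution has exact order $k^{1-\alpha}$. The upper bounds hold for all constraint, penalty, and diagonal proximal matrices, with constants that depend only on $\mu$. The matching examples have a 2-Lipschitz monotone operator and dimension $O(k)$.

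**Key words.** variational inequality, alternating direction method, logarithmic-quadratic proximal method, worst-case convergence rate, lower bound

**AMS subject classifications.** 47J20, 65K15, 90C33, 90C60

## 1. Introduction

Let $f:\mathcal R^n_+\to\mathcal R^n$ and $g:\mathcal R^m_+\to\mathcal R^m$ be continuous and monotone. Given $A\in\mathcal R^{l\times n}$, $B\in\mathcal R^{l\times m}$, and $b\in\mathcal R^l$, we consider the variational inequality (VI) defined by $(f,g)$ on the polyhedron $\{(x,y)\ge0\mid Ax+By=b\}$. In primal-dual form, it asks for $w^*\in\mathcal W:=\mathcal R^n_+\times\mathcal R^m_+\times\mathcal R^l$ such that

$$(w-w^*)^TF(w^*)\ge0\quad\forall w\in\mathcal W,\qquad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad F(w)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix}.\tag{1.1}$$

We assume that a solution exists.

The alternating direction method (ADM) [6, 7] treats $f$ and $g$ in turn. Yuan and Li [17] regularized its two subproblems by the logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle, and Ben-Tiba [1, 2]. For a coordinate with old value $\bar u$ and new value $u$, this term is

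$$(u-\bar u)+\mu(\bar u-\bar u^2/u).\tag{1.2}$$

Its second part comes from a logarithmic barrier. It keeps the iterates positive, so the subproblems become systems of equations, and $\mu$ sets its strength. Convergence is proved in [17] for $\mu\in(0,1)$ by a Fejér inequality whose decrease contains the factor $1-\mu$.

Later work made this result quantitative. Tao and Yuan [15] obtained an ergodic $O(1/k)$ rate. Ergodic and nonergodic rates of this order were proved for a generalized ADM in [12], for an inexact version in [4], and for a multiblock version in [3]. These results keep the restriction $\mu<1$. Tight rates are known for some related methods. The squared step length of the quadratic proximal point method has worst-case order $1/k$ [8], and the objective error of proximal mirror descent with a logarithmic barrier has worst-case order $(\log k)/k$ [5].

In this paper, we determine how much of the dimension-free theory remains when $\mu>1$. Define

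$$\rho=\frac{\mu-1}{\mu+1},\qquad p=\frac{2+\sqrt{4+3\rho}}{\rho},\qquad \alpha=\Big(\frac{2p+1}{2p+2}\Big)^2.\tag{1.3}$$

Normalize the initial distance to a solution $w^*$ to one, in the $G$-norm used in [17]. Theorems 4.1 and 5.4 give the following worst-case values over all instances of (1.1), up to factors that depend only on $\mu$.

| Quantity | Exact worst-case order |
|---|---|
| squared step length $\Vert w^k-w^{k-1}\Vert_G^2$ | $k^{-\alpha}$ |
| ergodic gap | $k^{-\alpha}$ |
| squared distance $\Vert w^k-w^*\Vert_G^2$ | $k^{1-\alpha}$ |

The exponent $\alpha$ decreases from $1$ to $(4+\sqrt7)/8\approx0.8307$ as $\mu$ increases from $1$ to $\infty$. For example, $\mu=7$ gives $\alpha=169/196$, and $\mu=24$ gives $\alpha=121/144$. Thus every $\mu>1$ admits a polynomial rate that is independent of the dimension, even though the iterates admit no such uniform bound. The dimension of our examples grows linearly with the number of iterations, so the lower bounds do not concern the asymptotics of one fixed finite-dimensional problem.

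Both bounds come from one differential equation. With $\theta=1+1/p$, the function $\psi(\xi)=(\cosh\xi)^{-p}$ solves

$$\psi''-\theta\,\psi'^2/\psi+p\psi=0.\tag{1.4}$$

For the upper bound, we construct an energy whose decrease in each coordinate controls the square of a discrete version of $u''-\theta u'^2/u$. For the lower bound, we let a pulse of shape $\psi$ travel through the coordinates. Equation (1.4) makes the upper estimate tight along this pulse. The main task is then to prove that all pairs of points on the trajectory are compatible with a single monotone operator.

Several tools are borrowed. The auxiliary iterate and the comparison of consecutive steps follow He and Yuan [9, 10]. The separate use of the monotonicity of $g$ is classical [7]. Our energy correction is a discrete counterpart of completing a square by integration by parts, as in [11]. Realizing a prescribed trajectory by an extension theorem is standard in performance estimation [14].

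Section 2 recalls the method and defines the accuracy measures. Section 3 contains the one-step estimates. The upper and lower bounds are proved in sections 4 and 5, and section 6 concludes.

## 2. The method

Let $H\in\mathcal R^{l\times l}$ be symmetric positive definite, and let $R\in\mathcal R^{n\times n}$ and $S\in\mathcal R^{m\times m}$ be diagonal and positive definite. Squares and quotients of vectors are taken componentwise.

**The LQP-based decomposition method [17], with $\mu>1$.**

*Step 0.* Choose $w^0=(x^0,y^0,\lambda^0)$ with $x^0>0$ and $y^0>0$. Repeat Steps 1–3 for $k=0,1,\dots$.

*Step 1.* Let $x^{k+1}$ be the positive solution of

$$f(x)-A^T[\lambda^k-H(Ax+By^k-b)]+R[(x-x^k)+\mu(x^k-(x^k)^2/x)]=0.\tag{2.1}$$

*Step 2.* Let $y^{k+1}$ be the positive solution of

$$g(y)-B^T[\lambda^k-H(Ax^{k+1}+By-b)]+S[(y-y^k)+\mu(y^k-(y^k)^2/y)]=0.\tag{2.2}$$

*Step 3.* Set

$$\lambda^{k+1}=\lambda^k-H(Ax^{k+1}+By^{k+1}-b).\tag{2.3}$$

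*Remark* 2.1. The method is well defined for every $\mu>0$. In each subproblem, the LQP term is the subdifferential of a closed strongly convex function whose domain is the open orthant. The remaining terms, plus the normal cone of the orthant, form a maximal monotone operator. The two domains have a common interior point, so the sum is maximal monotone [13]. Being strongly monotone, it has exactly one zero.

*Remark* 2.2. Write $z=(x,y)$ and $\Delta w^k=w^k-w^{k-1}$, and use the same notation for differences of blocks. Put

$$P=(1+\mu)\operatorname{diag}(R,S)=\operatorname{diag}(\pi_1,\dots,\pi_{n+m}),\qquad M=\operatorname{diag}(0,B^THB,H^{-1}).$$

The norm of [17] is given by $\|w\|_G^2=\|z\|_P^2+\|w\|_M^2$. We fix a solution $w^*$ and let $D=\|w^0-w^*\|_G$. For $k\ge1$, define

$$\tilde w^k=(x^k,\,y^k,\,\lambda^k+HB\Delta y^k),\qquad \bar w^k=\frac1k\sum_{j=1}^k\tilde w^j.$$

As in [9, 15], the average is assessed by a gap function restricted to a ball:

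$$\operatorname{gap}_k=\sup\{(\bar w^k-w)^TF(w)\mid w\in\mathcal W,\ \|w-w^*\|_G\le D\}.$$

The stopping test in [17] uses the natural residual

$$e(w)=\big(\min\{x,f(x)-A^T\lambda\},\ \min\{y,g(y)-B^T\lambda\},\ Ax+By-b\big).$$

We measure it in the Euclidean norm.

*Remark* 2.3. In addition to (1.3), we use $c=\mu/(1+\mu)$, $\theta=1+1/p$, and $\beta=1-\alpha$. Since $\rho p^2=4p+3$ and $0<\rho<1$, we have $p>4$, $1<\theta<5/4$, and

$$2c=1+\rho=3\theta^2-2\theta,\qquad \alpha=\frac{(1+\theta)^2}{4\theta^2},\qquad \beta=\frac{\rho}{4\theta^2}=\frac{4p+3}{4(p+1)^2}<\frac15.\tag{2.4}$$

The letters $C$ and $\eta$ denote positive constants that may change from line to line. They depend only on $\mu$, as do the constants implicit in $O(\cdot)$ and $\asymp$.

## 3. Some one-step estimates

The LQP term (1.2) equals $(1+\mu)d(\bar u,u)$, where

$$d(\bar u,u)=(u-\bar u)-c\,(u-\bar u)^2/u.$$

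Direct expansion gives

$$2(u-v)\,d(\bar u,u)=(u-v)^2-(\bar u-v)^2-\Big[\rho-(1+\rho)\frac vu\Big](u-\bar u)^2.\tag{3.1}$$

Discarding the term in $v/u$ gives the inequality of [17, Lemma 3.1]. We will need to keep this term. Let $d^k$ be the vector with components $d(z_i^{k-1},z_i^k)$, and let

$$Z_k=\|B\Delta y^k+H^{-1}\Delta\lambda^k\|_H^2=\|\Delta w^k\|_M^2+2(\Delta\lambda^k)^TB\Delta y^k.$$

**Lemma 3.1.** *For all $k\ge1$ and $w\in\mathcal W$,*

$$2(\tilde w^k-w)^TF(w)+2(z^k-z)^TPd^k\le\|w^{k-1}-w\|_M^2-\|w^k-w\|_M^2-Z_k,\tag{3.2}$$

$$2(\Delta z^{k+1})^TP(d^{k+1}-d^k)\le\|\Delta w^k\|_M^2-\|\Delta w^{k+1}\|_M^2,\tag{3.3}$$

$$Z_{k+1}\ge\|\Delta w^{k+1}\|_M^2+2\sum_{i>n}\pi_i\,\Delta z_i^{k+1}(d_i^{k+1}-d_i^k).\tag{3.4}$$

*Proof.* Equations (2.1)–(2.3) can be written as

$$F(\tilde w^k)=-(Pd^k,0)-M\Delta w^k.\tag{3.5}$$

For arbitrary vectors $w'$ and $w''=(x'',y'',\lambda'')$, we have

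$$2\big[w'+(0,0,HBy'')\big]^TMw''=\|w'\|_M^2-\|w'-w''\|_M^2+\|By''+H^{-1}\lambda''\|_H^2.\tag{3.6}$$

Apply the monotonicity of $F$ to $\tilde w^k$ and $w$. Then (3.5), and (3.6) with $w'=w^k-w$ and $w''=\Delta w^k$, give (3.2). Next apply it to $\tilde w^{k+1}$ and $\tilde w^k$. Taking $w'=\Delta w^{k+1}$ and $w''=\Delta w^{k+1}-\Delta w^k$, and dropping the last term of (3.6), gives (3.3).

Finally, $g(y^k)-B^T\lambda^k$ is the $y$-block of $-Pd^k$. Hence (3.4) is equivalent to $(\Delta y^{k+1})^T(g(y^{k+1})-g(y^k))\ge0$. ∎

Combining (3.1) and (3.2), we obtain

$$2(\tilde w^k-w)^TF(w)\le\|w^{k-1}-w\|_G^2-\|w^k-w\|_G^2+\rho\|\Delta w^k\|_G^2\qquad\forall w\in\mathcal W.\tag{3.7}$$

The last term has the wrong sign for a Fejér argument, so the steps must be controlled separately. Let $\kappa=\theta^2-c=\theta-\theta^2/2\in(0,\tfrac12)$. For $0<\delta\le1-c$, define

$$\chi(t)=\frac{\kappa\delta t}{\delta+|t|},\qquad E^0(\bar u,u)=(u-\bar u)\,d(\bar u,u),\qquad E(\bar u,u)=E^0(\bar u,u)+(u-\bar u)^2\chi\Big(\frac{u-\bar u}{u}\Big).$$

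Since $(u-\bar u)/u<1$ and $|\chi|\le(1-c)/2$,

$$E^0(\bar u,u)\ge(1-c)(u-\bar u)^2,\qquad \tfrac12E^0\le E\le\tfrac32E^0.\tag{3.8}$$

The next two lemmas concern arbitrary positive numbers $u_-,u,u_+$. We write $d,E^0,E$ for the values at $(u_-,u)$, and $d_+,E_+$ for the values at $(u,u_+)$. We also put

$$\Delta=u-u_-,\quad\Delta_+=u_+-u,\quad \ell=\frac\Delta u,\quad r=\frac{\Delta_+}u,\quad N=|\ell|+|r|,\quad\hat N=\min\{1,N\},$$

$$\Phi=2\Delta_+(d_+-d)-E_++E,\qquad Q=\Delta_+-\Delta-\theta\Delta_+^2/u.$$

**Lemma 3.2.** *There are $\delta\in(0,1-c]$ and $N_0\in(0,\tfrac12]$, depending only on $\mu$, such that*

$$\Phi\ge\eta\hat N^3(E+\Delta_+^2)\quad\text{for all }u_-,u,u_+>0,\tag{3.9}$$

$$\Phi\ge(1-CN)Q^2\quad\text{whenever }N\le N_0.\tag{3.10}$$

*Proof.* By homogeneity, take $u=1$. Then $\ell<1$ and $r>-1$. With $a=r-\ell$ and $s=1-\ell>0$, we have

$$\Phi=\Phi_0-r^2\chi\Big(\frac r{1+r}\Big)+\ell^2\chi(\ell),\qquad \Phi_0=(1-c)a^2+c\,\Xi,$$

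where

$$\Xi=\frac{r^2}{1+r}-2r\ell s+\ell^2s=sa^2+r^2\Big(\frac1{1+r}-s\Big)=sa^2-ar^2+\frac{r^4}{1+r}.\tag{3.11}$$

We choose $N_0$ first and $\delta\le N_0$ afterwards.

*Small steps.* Let $N\le N_0\le\frac12$. The $O$-constants in this part are independent of $\delta$. The function $\chi$ is $C^1$, and for $t\ne0$ it satisfies $|\chi(t)|\le\kappa|t|$, $|\chi'(t)|\le\kappa$, and $|t\chi''(t)|\le2\kappa$. In particular, $|(t^2\chi)''|\le8\kappa|t|$. Put $\vartheta=\delta/(\delta+|r|)$, so that $\chi(r)=\kappa\vartheta r$ and $\chi'(r)=\kappa\vartheta^2$. Taylor's formula at $r$ gives

$$r^2\chi(r)-\ell^2\chi(\ell)=\kappa(2\vartheta+\vartheta^2)ar^2+O(Na^2),\qquad \chi\Big(\frac r{1+r}\Big)-\chi(r)=-\kappa\vartheta^2r^2+O(|r|^3).$$

By (3.11), $\Phi_0=a^2-car^2+cr^4+O(N(a^2+r^4))$. Using $c+3\kappa=2\theta$, $c+\kappa=\theta^2$, and $Q=a-\theta r^2$, we can collect the terms as

$$\Phi=\vartheta^2Q^2+(1-\vartheta^2)\Big[a^2-\Big(c+\frac{2\kappa\vartheta}{1+\vartheta}\Big)ar^2+cr^4\Big]+O\big(N(a^2+r^4)\big).\tag{3.12}$$

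The coefficient $c+2\kappa\vartheta/(1+\vartheta)$ lies in $[c,\theta^2]$. Moreover, $\theta^4<4c$, because $\theta^3-6\theta+4<0$ on $[1,\frac54]$. Hence the square bracket is at least $\eta_1(a^2+r^4)$, with $\eta_1>0$ independent of $\delta$.

If $|a|\ge|r|$, then $N\le3|a|$ and $r^2\le N|a|$. Thus both $\Phi$ and $Q^2$ equal $a^2(1+O(N))$. For small $N_0$, this gives (3.10) and $\Phi\ge N^2/18$.

If $|a|<|r|$, then $N\le3|r|$ and $1-\vartheta^2\ge|r|/(\delta+|r|)\ge N/(6N_0)$. Fix $N_0$ so small that $\eta_1/(6N_0)$ exceeds the $O$-constant in (3.12) by at least one. Then

$$\Phi\ge\vartheta^2Q^2+Nr^4.$$

This gives $\Phi\ge N^5/81$. Since $\vartheta^2\ge1-2N/\delta$, it also gives (3.10) once $\delta$ is fixed. In both cases (3.9) follows, because $E+r^2\le CN^2$.

*Large steps.* We first check that $\Xi\ge0$, using the three expressions in (3.11).

- If $r\ge1$, the first is nonnegative, because $\ell s\le\frac14$.
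- If $s\le1/(1+r)$, the second is nonnegative.
- Otherwise $4s/(1+r)>4/(1+r)^2>1$, and the third is a positive definite form in $(a,r^2)$.

Thus $\Phi_0\ge(1-c)a^2$. Also, $\Phi_0=cr^4/(1+r)$ when $a=0$. We claim that

$$\Phi_0\ge\eta_2(E^0+r^2)\qquad\text{for }N\ge N_0,\tag{3.13}$$

for some $\eta_2>0$. On the set $\{N_0\le N\le8,\ \ell\le1,\ r>-1\}$, the function $\Phi_0$ is continuous and positive, and it tends to infinity as $r\downarrow-1$. So the claim holds there by compactness.

If $N\ge8$, then $a\ge N-4\ge N/2$, and hence $\Phi_0\ge(1-c)N^2/4$. This controls $r^2$ and $\ell^2$. Since $E^0=(1-c)\ell^2+cs\ell^2$, it remains to control $s\ell^2$. For $\ell\ge-4$ we have $s\le5$. For $\ell<-4$ we have $\Xi\ge s|\ell|(|\ell|+2r)\ge s\ell^2/2$. This proves (3.13).

Finally, $|\Phi-\Phi_0|\le\delta(r^2+\ell^2)$, and $\eta_2$ is independent of $\delta$. By (3.8) and (3.13), a sufficiently small $\delta$ gives (3.9) for $N\ge N_0$. ∎

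We fix this $\delta$. Let $\sigma=\rho/\alpha$ and $\gamma=2\rho/(1+\theta)$. By (2.4),

$$\sigma-\rho=\sigma\beta,\qquad \gamma^2=4\sigma\beta.\tag{3.14}$$

For $v\ge0$ and $t\ge1$, define

$$U_t(\bar u,u;v)=(u-v)^2+\sigma tE(\bar u,u),\qquad V_t(\bar u,u;v)=U_t(\bar u,u;v)-\gamma\max\{u-v,0\}\,(u-\bar u).$$

Young's inequality and (3.8) give

$$|V_t-U_t|\le Ct^{-1/2}U_t.\tag{3.15}$$

**Lemma 3.3.** *There is $t_1$, depending only on $\mu$, such that for all $t\ge t_1$, $v\ge0$, and $u_-,u,u_+>0$,*

$$V_{t+1}(u,u_+;v)\le\Big(1+\frac\beta t+\frac C{t^{5/4}}\Big)V_t(u_-,u;v)+2(u_+-v)d_++2\sigma(t+1)\Delta_+(d_+-d).\tag{3.16}$$

*Proof.* Put $X=\max\{u-v,0\}$, $X_+=\max\{u_+-v,0\}$, and $\varepsilon=t^{-1/4}$. Let

$$\Gamma=V_{t+1}(u,u_+;v)-V_t(u_-,u;v)-2(u_+-v)d_+-2\sigma(t+1)\Delta_+(d_+-d).$$

By (3.15), it suffices to show that $\Gamma\le(\beta+C\varepsilon)\,t^{-1}U_t(u_-,u;v)$. Identity (3.1) and the definition of $\Phi$ yield

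$$\Gamma=\Big[\rho-(1+\rho)\frac v{u_+}\Big]\Delta_+^2+\sigma E-\sigma(t+1)\Phi-\gamma X(\Delta_+-\Delta)-\gamma(X_+-X)\Delta_+.\tag{3.17}$$

Note that $(X_+-X)\Delta_+\ge0$. If $N>0$, then also $X\le u\le(|\Delta|+|\Delta_+|)/\hat N$. Hence (3.8) and (3.9) imply

$$\Gamma\le\big(C/\hat N-\sigma\eta t\hat N^3\big)(E+\Delta_+^2).$$

So there is a constant $C_1$ such that $\Gamma\le0$ whenever $\hat N\ge C_1\varepsilon$.

Now let $\hat N<C_1\varepsilon$. For large $t_1$, we then have $N=\hat N\le N_0$ and, since $\rho<1$, also $(1+\rho)/(1+N)\ge2\rho$. We claim that

$$\Big[\rho-(1+\rho)\frac v{u_+}-\gamma\theta\frac Xu\Big]\Delta_+^2-\gamma(X_+-X)\Delta_+\le-\rho\Delta_+^2.\tag{3.18}$$

If $v\le\min\{u,u_+\}$, the left side equals

$$\Big[-\rho+\frac vu\Big(\gamma\theta-\frac{1+\rho}{1+r}\Big)\Big]\Delta_+^2,$$

and the claim follows from $\gamma\theta<2\rho$. Otherwise $v/u_+\ge1/(1+N)$, so $\rho-(1+\rho)v/u_+\le-\rho$, and the other terms are nonpositive. This proves (3.18).

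Substitute $\Delta_+-\Delta=Q+\theta\Delta_+^2/u$ in (3.17), and use $\Phi\ge0$, (3.10), and (3.18). The result is

$$\Gamma\le\sigma E-\rho\Delta_+^2-\gamma XQ-\sigma t(1-C\varepsilon)Q^2.$$

We have $E\le(1+C\varepsilon)\Delta^2$ and $\Delta=(1-\theta r)\Delta_+-Q$. Young's inequality therefore gives $\Delta_+^2\ge(1-C\varepsilon)E-C\varepsilon^{-1}Q^2$. Since $\varepsilon^{-1}\le t\varepsilon$, it follows that

$$\Gamma\le(\sigma-\rho+C\varepsilon)E-\gamma XQ-\sigma t(1-C\varepsilon)Q^2\le(\sigma-\rho+C\varepsilon)E+\frac{\gamma^2X^2}{4\sigma t(1-C\varepsilon)}.$$

By (3.14), the last expression is at most $(\beta+C\varepsilon)\,t^{-1}U_t(u_-,u;v)$. ∎

## 4. The upper bound

We now sum the scalar estimate over the coordinates and account for the coupling terms.

**Theorem 4.1.** *Let $\mu>1$, and let $\alpha$ be given by (1.3). There is a constant $C$, depending only on $\mu$, such that for every instance of (1.1), every solution $w^*$, every run of (2.1)–(2.3), and every $k\ge1$,*

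$$\|w^k-w^*\|_G^2\le Ck^{1-\alpha}D^2,\qquad\|w^k-w^{k-1}\|_G^2\le Ck^{-\alpha}D^2,\qquad\operatorname{gap}_k\le Ck^{-\alpha}D^2.\tag{4.1}$$

*Moreover, $\|e(w^k)\|^2\le C'k^{-\alpha}D^2$, where $C'$ depends only on $\mu$ and on the spectral norms of $A$, $H^{\pm1}$, $R^{\pm1}$, and $S^{\pm1}$.*

*Proof.* Enlarge $t_1$ so that $\frac12U_t\le V_t\le2U_t$ for $t\ge t_1$. With $t=k+t_1$, put

$$\mathcal V_k=\sum_i\pi_iV_t(z_i^{k-1},z_i^k;z_i^*),\qquad W_k=\|\Delta w^k\|_M^2,\qquad \mathcal E_k=\sum_{i>n}\pi_iE(z_i^{k-1},z_i^k),$$

$$L_k=\mathcal V_k+\|w^k-w^*\|_M^2+(\sigma t+1)W_k+\mathcal E_k.$$

All four terms of $L_k$ are nonnegative. By (3.8),

$$L_k\ge\eta\big(\|w^k-w^*\|_G^2+k\|\Delta w^k\|_G^2\big).\tag{4.2}$$

Sum (3.16) with the weights $\pi_i$. Bound its last two terms by (3.2) at $w=w^*$ and by (3.3), noting that $(\tilde w^{k+1}-w^*)^TF(w^*)\ge0$. This gives

$$L_{k+1}-L_k\le\Big(\frac\beta t+\frac C{t^{5/4}}\Big)\mathcal V_k+(\sigma-1)W_k+\big[W_{k+1}+\mathcal E_{k+1}-\mathcal E_k-Z_{k+1}\big].$$

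The square bracket is nonpositive, by (3.4) and $\Phi\ge0$. Also, $\sigma-1<\sigma-\rho=\sigma\beta$. Hence

$$L_{k+1}\le\Big(1+\frac\beta t+\frac C{t^{5/4}}\Big)L_k,\qquad\text{and so}\qquad L_k\le Ck^\beta L_2\quad(k\ge2).\tag{4.3}$$

We next show that $L_2\le CD^2$. Let $D_k=\|w^k-w^*\|_G$. Inequality (3.7) at $w=w^*$ gives $D_k^2-D_{k-1}^2\le\rho(D_k+D_{k-1})^2$, which means that $D_k\le\mu D_{k-1}$. Thus $D_1$, $D_2$, $\|\Delta w^1\|_G$, and $\|\Delta w^2\|_G$ are all $O(D)$.

It remains to bound the energies in $L_2$. For positive $u_-,u,u_+$ we have $-\Delta_+<u$, and hence $\Delta_+d\le\Delta_+\Delta+c\Delta^2$. Apply this to each coordinate of $z^0,z^1,z^2$. Together with (3.3) for $k=1$, it yields

$$\sum_i\pi_iE^0(z_i^1,z_i^2)\le(\Delta z^2)^TPd^1+\tfrac12W_1\le(\Delta z^2)^TP\Delta z^1+c\|\Delta z^1\|_P^2+\tfrac12W_1\le CD^2.$$

By (3.8), $L_2\le CD^2$. The first two bounds in (4.1) now follow from (4.2) and (4.3); the case $k=1$ was covered above.

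If $w\in\mathcal W$ and $\|w-w^*\|_G\le D$, summing (3.7) gives

$$2k(\bar w^k-w)^TF(w)\le4D^2+CD^2\sum_{j=1}^kj^{-\alpha}\le Ck^{1-\alpha}D^2.$$

This is the third bound.

For the residual, we use the scalar inequality

$$|\min\{u,-\pi d(\bar u,u)\}|\le\max\{1,2\pi\}\,|u-\bar u|\qquad(\pi>0).$$

Indeed, if $|u-\bar u|\le u$, then $|d|\le2|u-\bar u|$. Otherwise $d<0$, and the minimum lies in $[0,u]$. Now the $x$-block of $F(w^k)$ is that of $-Pd^k$ plus $A^THB\Delta y^k$, its $y$-block is that of $-Pd^k$, and its last block is $-H^{-1}\Delta\lambda^k$. Hence $\|e(w^k)\|$ is bounded by $\|\Delta w^k\|_G$ times a constant with the stated dependence. ∎

In particular, for every $\mu>1$, the stopping test of [17] with tolerance $\epsilon$ is met within a constant multiple of $1+(D/\epsilon)^{2/\alpha}$ iterations. The constant has the same dependence as $C'$.

## 5. The lower bound

We prescribe a trajectory and then construct an operator that generates it. Let

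$$\psi(\xi)=(\cosh\xi)^{-p},\qquad\omega_0=\frac{\sqrt{2p+1}}{2(p+1)},\qquad \varphi=\Big(\frac14-\frac\beta2\Big)\psi+\frac\xi2\psi'+\omega_0^2\Big(\frac{\psi''}2+c\,\frac{\psi'^2}\psi\Big).$$

We have $\psi''=(p^2-p(p+1)\cosh^{-2}\xi)\psi$, $\psi'^2/\psi=p^2(1-\cosh^{-2}\xi)\psi$, and $2cp^2=(p+1)(p+3)$. With (2.4), these identities give

$$\varphi=\frac\psi4+\frac\xi2\psi'+\kappa_0\Big(\psi''+\frac{p^2}{2p+1}\psi\Big),\qquad\kappa_0=\frac{(2p+1)(2p+3)}{8p(p+1)^2}.\tag{5.1}$$

Write $\psi_h=\psi(\cdot-h)$ and $\varphi_h=\varphi(\cdot-h)$. The next lemma will supply monotonicity between iterates at every separation.

**Lemma 5.1.** *We have $\int_{\mathcal R}\psi\varphi=0$, and $\int_{\mathcal R}(\psi_h-\psi)(\varphi_h-\varphi)\ge0$ for every $h\ge0$.*

*Proof.* Let $\Pi(h)=\int\psi\psi_h$ and $\Lambda(h)=\int(\psi_h\varphi+\psi\varphi_h)$. It suffices to show that $\Lambda(0)=0$ and $\Lambda(h)\le0$. Integration by parts, using (5.1), gives

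$$\Lambda(h)=\frac h2\Pi'(h)+2\kappa_0\Big(\Pi''(h)+\frac{p^2}{2p+1}\Pi(h)\Big).$$

For $\nu>0$, put $I_\nu(h)=\int_{\mathcal R}(\cosh s+\cosh h)^{-\nu}ds$. The substitution $s=2\xi-h$ shows that $\Pi=2^{p-1}I_p$. For $h>0$,

$$I_\nu'=-\nu\sinh h\;I_{\nu+1},\qquad I_\nu''+2\nu\coth h\;I_\nu'+\nu^2I_\nu=0.\tag{5.2}$$

The first formula is immediate. The second is obtained by integrating in $s$ the identity

$$(\partial_h^2+2\nu\coth h\,\partial_h+\nu^2)(\cosh s+\cosh h)^{-\nu}=\partial_s^2(\cosh s+\cosh h)^{-\nu}.$$

From (5.2) we get $I_p''+\frac{p^2}{2p+1}I_p=-\frac{2p^2}{2p+1}\sinh h\;I_{p+1}'$. Set $\nu=p+1$ and $h_*=2+1/\nu$. Then

$$\Lambda(h)=-2^{p-2}\,\frac{p\,h_*}\nu\,\sinh h\;j(h),\qquad j(h):=I_\nu'(h)+\frac{\nu h}{h_*}I_\nu(h).$$

In particular, $\Lambda(0)=0$. It remains to prove that $j\ge0$.

For $h\ge h_*$, this follows from $-I_\nu'=\nu\sinh h\,I_{\nu+1}\le\nu I_\nu$. For $0<h\le h_*$, the differential equation in (5.2) gives

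$$j'+\nu\Big(2\coth h-\frac h{h_*}\Big)j=\frac{2\nu^2h^2}{h_*}\,I_\nu\Big[\frac{h\coth h-1}{h^2}-\frac1{2h_*}\Big].$$

The function $(h\coth h-1)/h^2=\sum_{i\ge1}2/(h^2+\pi^2i^2)$ is decreasing. Its value at $h_*$ exceeds $(h_*-1)/h_*^2$, which exceeds $1/(2h_*)$ because $h_*>2$. So the right side is positive. Therefore $(\sinh h)^{2\nu}\exp(-\nu h^2/(2h_*))\,j(h)$ increases from zero on $[0,h_*]$. ∎

Let $T$ be a positive integer or $+\infty$, with $1/\infty=0$. For integers $1\le t\le T$ and $i\in\mathbb Z$, define

$$X_i(t)=a(t)\,\psi\big(\omega(t)(i-t)\big),\qquad\omega(t)=\frac{\omega_0}{\sqrt t},\qquad a(t)=t^{\beta/2-1/4}\exp\Big(4t^{-1/4}-\frac tT\Big).\tag{5.3}$$

This pulse advances one coordinate per iteration and has width of order $\sqrt t$. The exponential factor lies between two positive constants, so

$$a(t)\le C,\qquad a(t)^2/\omega(t)\asymp t^\beta.\tag{5.4}$$

The term $4t^{-1/4}$ will absorb the discretization errors, and the term $t/T$ is needed for the ergodic gap.

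Let $J$ be the operator $(Jx)_i=(x_{i+1}-x_{i-1})/2$ on $\ell^2(\mathbb Z)$. It is skew-adjoint and has norm at most one. For $t\ge2$, put

$$q_i(t)=-d\big(X_i(t-1),X_i(t)\big),\qquad Y(t)=q(t)-JX(t).$$

Thus $q(t)$ is the value that the operator must take at $X(t)$. All constants below are independent of $T$.

**Lemma 5.2.** *Let $16\le t\le T$, and put $\varepsilon=t^{-1/4}$, $\tau=t/T$, and $\xi=\omega(t)(i-t)$. Then*

$$Y_i(t)=\frac{a(t)}t\big[\varphi(\xi)+(\varepsilon+\tau)\psi(\xi)+\varepsilon^2\zeta(\varepsilon,\tau,\xi)\big],\tag{5.5}$$

*where $\zeta$ and its first partial derivatives are $O(e^{-4|\xi|})$ on $[0,\frac12]\times[0,1]\times\mathcal R$. Moreover, both $q_i(t)$ and $X_i(t-1)-X_i(t)$ equal $a(t)[\omega(t)\psi'(\xi)+O(1/t)]$.*

*Proof.* By (5.3), the quotient $(X_i(t-1)-X_i(t))/a(t)$ equals

$$\Psi=(1-\varepsilon^4)^{\beta/2-1/4}\exp\Big(4\varepsilon\big[(1-\varepsilon^4)^{-1/4}-1\big]+\tau\varepsilon^4\Big)\,\psi\Big(\frac{\xi+\omega_0\varepsilon^2}{\sqrt{1-\varepsilon^4}}\Big)-\psi(\xi).$$

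Furthermore,

$$\frac{q_i(t)}{a(t)}=\Psi+c\frac{\Psi^2}\psi,\qquad\frac{(JX(t))_i}{a(t)}=\frac{\psi(\xi+\omega_0\varepsilon^2)-\psi(\xi-\omega_0\varepsilon^2)}2.$$

These three expressions are smooth in $(\varepsilon,\tau,\xi)$. Each derivative of $\psi$ is bounded by a multiple of $\psi$, and each derivative of $1/\psi$ by a multiple of $1/\psi$. Also,

$$\psi\Big(\frac{\xi+\omega_0\varepsilon^2}{\sqrt{1-\varepsilon^4}}\Big)\le\psi(\xi+\omega_0\varepsilon^2)\le C\psi(\xi).$$

Hence each partial derivative of the three expressions is bounded by a polynomial in $|\xi|$ times $\psi(\xi)$. Since $p>4$, it is $O(e^{-4|\xi|})$. Expansion in $\varepsilon$ gives

$$\Psi=\omega_0\varepsilon^2\psi'+\varepsilon^4\Big[\Big(\frac14-\frac\beta2+\tau\Big)\psi+\frac\xi2\psi'+\frac{\omega_0^2}2\psi''\Big]+\varepsilon^5\psi+O(\varepsilon^6),$$

$$\Psi^2/\psi=\omega_0^2\varepsilon^4\psi'^2/\psi+O(\varepsilon^6),\qquad (JX(t))_i/a(t)=\omega_0\varepsilon^2\psi'+O(\varepsilon^6).$$

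Both assertions follow. The bounds on $\zeta$ come from the integral form of Taylor's remainder. ∎

For vectors $X,Y$, write $[X,Y]=\langle X,Y\rangle-\|Y\|^2$.

**Lemma 5.3.** *There is an integer $t_0$, depending only on $\mu$, such that*

$$[X(t),Y(t)]\ge\eta\,t^\beta\big(t^{-5/4}+1/T\big)\qquad(t_0\le t\le T),\tag{5.6}$$

$$[X(t')-X(t),\,Y(t')-Y(t)]\ge\eta\,t^{-3}\qquad(t_0\le t<t'\le T).\tag{5.7}$$

*Proof.* We keep the notation of Lemma 5.2 and write $a=a(t)$ and $\omega=\omega(t)$. For a $C^1$ function $u$ with $u,u'\in L^1$, we use the elementary estimate

$$\Big|\omega\sum_iu(\omega(i-t))-\int u\Big|\le\omega\int|u'|.\tag{5.8}$$

Since $\omega=\omega_0\varepsilon^2$ and $\int\psi\varphi=0$, formula (5.5) gives

$$\langle X(t),Y(t)\rangle=\frac{a^2}{\omega t}\Big[(\varepsilon+\tau)\int\psi^2+O(\varepsilon^2)\Big],\qquad\|Y(t)\|^2=O(t^{\beta-2}).$$

By (5.4), this proves (5.6) for large $t_0$. For (5.7), put $h=\omega(t'-t)$, the product of $\omega$ and $t'-t$, and let $\hat h=\min\{1,h\}$.

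*Case 1: $h\le t^{1/8}$.* Here $t'/t=1+h\varepsilon^2/\omega_0$ and $h\varepsilon^2\le\hat h\varepsilon^{3/2}$. In particular, $t'\le4t$ for large $t_0$. When $t$ is replaced by $t'$, each of $a$, $\omega$, $1/t$, $\varepsilon$, and $\tau$ is multiplied by $1+O(\hat h\varepsilon^{3/2})$. The variable $\xi$ becomes $\sqrt{t/t'}\,(\xi-h)$.

Let $\Theta(\xi)=e^{-|\xi|}+e^{-|\xi-h|}$. The mean value theorem and Lemma 5.2 give

$$X_i(t')-X_i(t)=a\big[\psi_h-\psi+O(\hat h\varepsilon^{3/2}\Theta)\big],$$

$$Y_i(t')-Y_i(t)=\frac at\big[\varphi_h-\varphi+(\varepsilon+\tau)(\psi_h-\psi)+O(\hat h\varepsilon^{3/2}\Theta)\big],$$

with all functions evaluated at $\xi$. In the second line we used $\zeta(\varepsilon,\tau,\xi-h)-\zeta(\varepsilon,\tau,\xi)=O(\hat h\Theta)$. The functions $\psi_h-\psi$ and $\varphi_h-\varphi$, and their derivatives, are also $O(\hat h\Theta)$. Therefore (5.8) shows that the left side of (5.7) equals

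$$\frac{a^2}{\omega t}\Big[\int(\psi_h-\psi)(\varphi_h-\varphi)+(\varepsilon+\tau)\int(\psi_h-\psi)^2+O(\hat h^2\varepsilon^{3/2})\Big].$$

The term $\|Y(t')-Y(t)\|^2$ contributes $O(\hat h^2\varepsilon^4)$ to the bracket and is included in the error.

The first integral is nonnegative by Lemma 5.1. The second is at least $\eta\hat h^2$, because its quotient by $\hat h^2$ is positive and continuous, with positive limits at $0$ and $\infty$. For large $t_0$, the whole expression is thus at least $\eta t^{\beta-5/4}\hat h^2$. Since $\hat h\ge\omega_0t^{-1/2}$, (5.7) follows.

*Case 2: $h>t^{1/8}$.* Let $\omega'=\omega(t')\le\omega$ and $h'=(t'-t)\,\omega'$. If $t'\le4t$, then $h'\ge h/2$. Otherwise $h'\ge\frac34\omega_0\sqrt{t'}$. So $h'\ge t^{1/8}/2$ for large $t_0$.

By (5.4) and (5.5), $X_i(t)$ and $Y_i(t)$ are $O(e^{-\omega|i-t|})$, and similarly at time $t'$. Each inner product of a vector at time $t$ with a vector at time $t'$ is therefore bounded in absolute value by

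$$C\sum_ie^{-\omega|i-t|-\omega'|i-t'|}\le Ce^{-h'/2}\sum_ie^{-\omega|i-t|/2}\le C\sqrt t\,\exp(-t^{1/8}/4).$$

The remaining terms in (5.7) are $[X(t),Y(t)]+[X(t'),Y(t')]$, whose sum is at least $\eta t^{\beta-5/4}$ by (5.6). They dominate for large $t_0$. ∎

We use the Kirszbraun–Valentine theorem [16]: a nonexpansive map from a subset of a real Hilbert space into that space has a nonexpansive extension to the whole space. Applied to the map $X\mapsto X-2Y$, it has the following consequence.

**(E)** *If a family of pairs $(X,Y)$ satisfies $[X-X',Y-Y']\ge0$ for any two of its members, then there is a monotone 1-Lipschitz map $\mathcal N$ on the whole space with $\mathcal N(X)=Y$ for every member.*

Indeed, $\|X-2Y\|^2=\|X\|^2-4[X,Y]$, and we may take $\mathcal N$ to be one half of the identity minus one half of the extension.

**Theorem 5.4.** *Let $\mu>1$, and let $\alpha$ be given by (1.3). There are $\eta>0$ and $K_0$, depending only on $\mu$, with the following property. For each integer $K\ge K_0$, there is an instance of (1.1) with $n\le5K$, $m=l=1$, $A=0$, $B=b=1$, $g=0$, and a monotone 2-Lipschitz map $f$. It has a solution $w^*$ and a starting point $w^0\ne w^*$ such that the method with $P=I$ and $H=1$ satisfies, for all $1\le k\le K$,*

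$$\|w^k-w^*\|_G^2\ge\eta k^{1-\alpha}D^2,\qquad\|w^k-w^{k-1}\|_G^2\ge\eta k^{-\alpha}D^2,\qquad\|e(w^k)\|^2\ge\eta k^{-\alpha}D^2.\tag{5.9}$$

*In addition, $\operatorname{gap}_K\ge\eta K^{-\alpha}D^2$.*

*Proof.* Take $t_0$ as in Lemma 5.3, enlarged if necessary. Put $T=K+t_0$ and $n=4T+1$, so that $n\le5K$ for large $K$. Index $\mathcal R^n$ by the integers $|i|\le2T$. Let $\hat J$ be the central difference operator with cyclic boundary conditions on this index set. It is skew-symmetric, has norm at most one, and annihilates the all-ones vector $\mathbf 1$.

For $t_0\le t\le T$, let $\hat X(t)$ and $\hat q(t)$ be the restrictions of $X(t)$ and $q(t)$, and let $\hat Y(t)=\hat q(t)-\hat J\hat X(t)$. If $|i|\ge2T$, then $\omega(t)|i-t|\ge\omega(T)|i|/2$. Hence $\hat X(t)$ and $\hat Y(t)$, extended by zero, differ from $X(t)$ and $Y(t)$ by $O(e^{-\eta\sqrt T})$ in both $\ell^1$ and $\ell^2$. All these vectors have $\ell^2$-norm $O(\sqrt T)$. Thus, for large $K$, the hatted vectors also satisfy (5.6) and (5.7), with a smaller $\eta$. From (5.3)–(5.5),

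$$\|\hat X(t)\|^2\asymp t^\beta,\qquad\|\hat X(t)\|_1\asymp t^{\beta/2+1/4},\qquad\|\hat Y(t)\|_1=O(t^{\beta/2+1/4}).\tag{5.10}$$

Let $x^\circ=\delta_1T^{\beta/2-5/4}\mathbf 1$, where $\delta_1>0$. Then

$$[\hat X(t)-x^\circ,\hat Y(t)-x^\circ]=[\hat X(t),\hat Y(t)]-\langle\hat X(t)-\hat Y(t),x^\circ\rangle\ge\frac{t^\beta}T\Big(\eta-C\delta_1(t/T)^{1/4-\beta/2}\Big).$$

Since $\beta<\frac12$, this is nonnegative for a sufficiently small $\delta_1$ depending only on $\mu$. So (E) applies to the family consisting of $(0,0)$, $(x^\circ,x^\circ)$, and $(\hat X(t),\hat Y(t))$ for $t_0\le t\le T$. The map $f=\hat J+\mathcal N$ is monotone and 2-Lipschitz, and

$$f(0)=0,\qquad f(x^\circ)=x^\circ,\qquad f(\hat X(t))=\hat q(t).$$

The point $w^*=(0,1,0)$ solves (1.1). Start from $w^0=(\hat X(t_0),1,0)$, so that $D\asymp1$. By the definition of $q$ and the uniqueness in Remark 2.1, the iterates are

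$$w^k=\tilde w^k=(\hat X(t_0+k),1,0),\qquad1\le k\le K.$$

The first bound in (5.9) follows from (5.10).

Next let $t=t_0+k$, and consider the indices with $1\le\omega(t)(i-t)\le2$. For large $t_0$, there are at least $1/(2\omega(t))$ of them, and all satisfy $|i|\le2T$. Since $\psi'$ is negative on $[1,2]$, Lemma 5.2 shows that both $q_i(t)$ and $X_i(t-1)-X_i(t)$ are at most $-\eta a(t)\omega(t)$ at these indices. The corresponding component of $e(w^k)$ is then $\min\{X_i(t),q_i(t)\}=q_i(t)$. Hence both remaining quantities in (5.9) are at least $\eta a(t)^2\omega(t)\asymp k^{\beta-1}=k^{-\alpha}$.

Finally, $\|x^\circ\|^2=O(T^{\beta-3/2})$. So for large $K$, the point $w=(x^\circ,1,0)$ is admissible in the definition of $\operatorname{gap}_K$. It satisfies $F(w)=(x^\circ,0,0)$, and (5.10) gives

$$\operatorname{gap}_K\ge\frac{\delta_1T^{\beta/2-5/4}}K\sum_{k=1}^K\|\hat X(t_0+k)\|_1-\|x^\circ\|^2\ge\eta T^{\beta-1}-CT^{\beta-3/2}.$$

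This proves the last assertion for large $K_0$. ∎

*Remark* 5.5. The two blocks of the example are uncoupled. Theorem 5.4 therefore also applies to the original LQP method [1] for complementarity problems, run with a constant step and $\mu>1$. Theorem 4.1 shows that no choice of coupling makes the order worse.

In infinite dimensions, one operator produces this growth for all iterations at once.

**Corollary 5.6.** *For every $\mu>1$, there are a monotone 2-Lipschitz map $f$ on $\ell^2(\mathbb Z)$ with $f(0)=0$, and componentwise positive vectors $x^k\in\ell^2(\mathbb Z)$, such that*

$$f(x^{k+1})+\tfrac1{1+\mu}\big[(x^{k+1}-x^k)+\mu\big(x^k-(x^k)^2/x^{k+1}\big)\big]=0\quad(k\ge0),\qquad\|x^k\|^2\asymp k^{1-\alpha}\quad(k\ge1).$$

*Proof.* Take $T=\infty$. By Lemma 5.3, (E) applies to $(0,0)$ and the pairs $(X(t),Y(t))$, $t\ge t_0$. Set $f=J+\mathcal N$ and $x^k=X(t_0+k)$. ∎

## 6. Conclusions

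For every logarithmic weight $\mu>1$, we have determined the dimension-free worst-case order of the step length, the ergodic gap, and the growth of the iterates of the LQP-based decomposition method. One algebraic exponent $\alpha(\mu)\in\big((4+\sqrt7)/8,\,1\big)$ governs all three, and assuming Lipschitz continuity of the operators does not improve it.

Our examples are obtained by a nonlinear extension, and they do not determine the exponent for affine operators or for gradients of convex functions. The lower bound on the natural residual is in the Euclidean norm, and its exact order in the maximum norm is not settled here. It would also be of interest to know how the exponent changes when the multiplier step is relaxed as in [17, Remark 2.3].
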